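\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{notation}[thm]{Notation}
\newtheorem{alg}{Algorithm}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\Spec}{Spec}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\pr}{pr}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ka}{k^{\mathrm{alg}}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\newcommand{\fn}{\mathfrak n}

\title{Deciding whether an intersection of function fields\\ in two variables has finite index}
\author{Claude}
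\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The functions of the parameters of an ODE model that are identifiable from a given choice of outputs form a field. Those identifiable from each of several choices form an intersection of fields. The known intersection algorithm is guaranteed to stop if one of the fields is algebraically closed in the ambient field, which is never the case for a proper subfield of finite index. We treat subfields of finite index in a function field of characteristic zero and transcendence degree at most two. Our first main result describes the monodromy when their intersection also has finite index: the action is built from boundedly many layers, each abelian or a section of a power of a symmetric group of bounded degree. Our second main result is an algorithm that decides whether the intersection has finite index and, if it does, returns generators. The algorithm extends to rational functions in any number of variables under a triangularity or homogeneity assumption. It also decides whether a three-dimensional lattice walk model with arbitrary steps has a finite orbit. It does not compute intersections of infinite index in two variables.

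\medskip\noindent\emph{Keywords:} parameter identifiability, intersection of fields, algebraic correspondences, monodromy, vertex-transitive graphs
\end{abstract}

\section{Introduction}

This paper is about intersections of finitely generated fields. Ovchinnikov, Pillay, Pogudin, and Scanlon~\cite{OPPS} showed how to compute the field of all identifiable functions of a rational ODE model, and the last step of their method is such an intersection. Other intersections arise in the following ways:
\begin{itemize}[itemsep=0pt]
\item If a model can be observed under several experimental designs, with fields of identifiable functions $L_1,\ldots,L_s$, then $L_1\cap\ldots\cap L_s$ consists of the quantities that can be recovered whichever design is used.
\item Given several quotients of a variety, the intersection of their function fields describes their common quotient. For curves, this is the core of a correspondence~\cite{Kri}.
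\item The method of~\cite{BBM} for counting lattice walks in an orthant requires a certain orbit to be finite. This says that an intersection of fields has finite index (Section~\ref{sec:walks}).
\end{itemize}

Binder's algorithm~\cite{Bin} returns the intersection of two subfields of a rational function field whenever it stops. It is shown in~\cite[Appendix~B]{OPPS} that it stops if one of the two is algebraically closed in the ambient field. The opposite case is that of subfields of finite index, which are the fields produced by locally identifiable models. Here the intersection may or may not have finite index, and a finite index cannot be bounded in terms of the degrees of the generators (Section~\ref{sec:ode}).

The literature on this case concerns mainly one variable. Polynomials are treated in~\cite{BWZ}, and structural results for rational functions and curves are in~\cite{Bel,Kri,Pak}. Semi-algorithms and the open problems around them are discussed in~\cite{Buc1,Buc2}, and a criterion involving a prescribed orbit size is given in~\cite{PiSh}. We know of no earlier decision procedure in two variables.

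We address the following questions:
\begin{enumerate}[label=(Q\arabic*),itemsep=0pt]
\item\label{q1} If subfields of small index intersect in a subfield of large finite index, what can the resulting extension look like?
\item\label{q2} Can one decide whether the index of the intersection is finite?
\end{enumerate}
We answer both in characteristic zero and transcendence degree at most two.
\begin{itemize}[itemsep=0pt]
\item Theorem~\ref{thm:tower} answers~\ref{q1}. The monodromy action has boundedly many layers, and each layer is abelian or a section of a power of a symmetric group of bounded degree. The bounds are computable.
\item Theorem~\ref{thm:decide} and Algorithm~\ref{alg:main} answer~\ref{q2}. The fields need not be rational, and the extensions need not be Galois. Corollary~\ref{cor:many} extends the result to triangular and to suitably homogeneous systems in any number of variables.
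\end{itemize}

The proofs have three ingredients. The first goes back to Guralnick and Thompson~\cite{GT}, who used the Riemann--Hurwitz formula to find elements with many fixed points in monodromy groups of curves of small genus. We prove a counterpart for surfaces (Proposition~\ref{prop:gt}), relying on a theorem of Hacon, McKernan, and Xu~\cite{HMX} and on their idea of bounding a branch divisor by a volume.

The second ingredient is that an automorphism fixing a positive proportion of a connected vertex-transitive graph of bounded valency gives a normal subgroup of a restricted kind (Proposition~\ref{prop:fix}). Such automorphisms were studied for small valency and for restricted local actions in~\cite{LPS,PoSp}. Our argument uses the classification of finite simple groups and the character bounds of Larsen and Tiep~\cite{LT}.

The third ingredient is a $p$-adic certificate of infiniteness. It combines a congruence argument in the style of Bass and Lubotzky~\cite{BL} with periodic points supplied by Hrushovski's theorem~\cite{Hru,Var}, as Amerik~\cite{Ame} did for rational maps. To apply it to multivalued maps, we use Cohn's limit degree~\cite{Coh} (compare Willis's tidy subgroups~\cite{Wil}).

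Section~\ref{sec:prelim} fixes the notation. Sections~\ref{sec:tower} and~\ref{sec:decide} state the main results, and Section~\ref{sec:ex} gives examples. The main results are proved in Appendix~\ref{app:proofs}, using the group theory of Appendix~\ref{app:groups} and the geometry of Appendix~\ref{app:geom}. Appendix~\ref{app:disc} discusses what remains open.

\section{Basic notions and notation}\label{sec:prelim}

\subsection{Graphs and permutation groups}

Graphs are undirected and have no loops or multiple edges. Let a group $G$ act transitively on the vertices of a graph $\Gamma$, and let $M$ be a normal subgroup. Then $\Gamma/M$ denotes the graph of $M$-orbits, two distinct orbits being adjacent if they contain adjacent vertices. Its valency is at most that of $\Gamma$, and it is connected if $\Gamma$ is. A permutation group is \emph{semiregular} if all its point stabilizers are trivial. A \emph{section} of a group is a quotient of a subgroup. We write $\sigma^x=x^{-1}\sigma x$.

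\begin{lem}\label{lem:orbits}
Let a group $M$ act on a connected graph with at most $N$ orbits of vertices. Then any two vertices of an orbit $Mv$ are joined by a sequence of vertices of $Mv$ in which consecutive terms are at distance less than $2N$.
\end{lem}

\begin{proof}
Every vertex is at distance less than $N$ from $Mv$. Replace each vertex of a connecting path by a nearest vertex of $Mv$.
\end{proof}

\subsection{The graph of a family of subfields}

\begin{notation}\label{not:main}
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item[]
\item $k$ is a finitely generated extension of $\Q$, and $F=k(\bar a)$ for a finite tuple $\bar a$.
\item $L_1,\ldots,L_s$ are subfields of finite index in $F$ that contain $k$, and $L:=L_1\cap\ldots\cap L_s$.
\item $\Omega$ is an algebraic closure of $F$, and $\ka$ is the algebraic closure of $k$ in $\Omega$.
\item We write $\bar b\equiv\bar c$ if the two tuples satisfy the same polynomial equations over $\ka$.
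\item $\cG\leqslant\Aut(\Omega/k)$ is the group generated by $\Aut(\Omega/L_1),\ldots,\Aut(\Omega/L_s)$.
\end{enumerate}
Fields are given by generators and relations. We freely use the standard algorithms for factorization and elimination over such fields and their algebraic closures~\cite{Sei}. In particular, $\equiv$ is decidable.
\end{notation}

\begin{defn}
The graph $\Gamma$ has vertex set $\cG\bar a$. Distinct vertices $g\bar a$ and $g'\bar a$ are adjacent if $g$ and $g'$ agree on some $L_j$.
\end{defn}

The neighbors of $\bar a$ are its other conjugates over the fields $L_j$. Hence $\Gamma$ is connected, its valency is at most $d_0:=\sum_j[F:L_j]$, and its balls are computable. The group $\cG$ acts on it transitively.

\begin{lem}\label{lem:graph}
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item[]
\item A $k$-automorphism of $\Omega$ that takes some vertex of $\Gamma$ to a vertex belongs to $\cG$.
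\item $[F:L]$ is finite if and only if $\Gamma$ is finite. In this case, $L$ is generated over $k$ by the coefficients of
\begin{equation}\label{eq:chow}
\prod_{\bar b\in\Gamma}\Big(U_0-\sum_i b_iU_i\Big)\in\Omega[U_0,U_1,\ldots].
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) holds because $\cG$ is transitive and contains $\Aut(\Omega/F)$. The fixed field of $\cG$ is $L$, so $\Gamma$ is finite if $[F:L]$ is. Let $\Gamma$ be finite. A $k$-automorphism fixes the coefficients of~\eqref{eq:chow} if and only if it permutes $\Gamma$, that is, lies in $\cG$. So these coefficients generate $L$, and $\bar a$ has finitely many conjugates over $L$.
\end{proof}

\begin{defn}\label{def:gamma0}
Let $\Gamma_0:=\{\bar b\in\Gamma\mid\bar b\equiv\bar a\}$ and $\cG_0:=\cG\cap\Aut(\Omega/\ka)$. Let $n_0$ be the number of irreducible components over $\ka$ of the $k$-variety with generic point $\bar a$. We join distinct vertices of $\Gamma_0$ if their distance in $\Gamma$ is less than $2n_0$.
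\end{defn}

By Lemma~\ref{lem:graph}(a), the $\cG_0$-orbits on $\Gamma$ are the classes of $\equiv$, and there are at most $n_0$ of them. By Lemma~\ref{lem:orbits} and its proof, $\Gamma_0$ is connected, and it is finite if and only if $\Gamma$ is. Its valency is at most $(d_0+1)^{2n_0}$.

\section{Main result: Structure of intersections of finite index}\label{sec:tower}

\subsection{Preparation for Theorem~\ref{thm:tower}}

\begin{defn}[Towers]
A finite group is \emph{$c$-small} if it is a section of a direct power of $\Sym(c)$. Let a finite group $G$ act transitively on a set $\Delta$. A \emph{$c$-tower of height $h$} is a chain
\[
1=M_0\leqslant M_1\leqslant\ldots\leqslant M_h
\]
of normal subgroups of $G$ such that $M_h$ is transitive and, for each $i<h$, the permutation group induced by $M_{i+1}$ on $\Delta/M_i$ is abelian or $c$-small. Repetitions in the chain are allowed.
\end{defn}

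A free group of rank $t$ has $(c!)^t$ homomorphisms to $\Sym(c)$, and every $c$-small quotient of it kills their common kernel. Hence a $c$-small group with $t$ generators has order at most $(c!)^{(c!)^t}$.

\begin{notation}
Let $E$ be a function field of transcendence degree at most two over an algebraically closed subfield of $\C$, and let $X$ be a smooth projective model. We put
\[
\gamma(E):=\max\big(h^0(X,\Omega^1_X),\,h^0(X,\Omega^2_X)\big).
\]
This number does not increase on passing to a subfield, and it is zero for unirational fields. If $X$ is birational to a hypersurface of degree $\delta$, then $\gamma(E)\leqslant\delta^3$.
\end{notation}

\subsection{Statement of main result}

\begin{thm}[Structure of the monodromy]\label{thm:tower}
There is a computable function $c(d,\gamma)$ with the following property. Let $E$ be a function field of transcendence degree $n\leqslant2$ over an algebraically closed subfield of $\C$. Let $G$ be a finite group of automorphisms of $E$ over that subfield, and let $H\leqslant G$. Assume that
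\begin{itemize}[itemsep=0pt]
\item $\gamma(E^H)\leqslant\gamma$, and
\item $G$ preserves a connected graph of valency at most $d$ with vertex set $G/H$.
\end{itemize}
Then the action of $G$ on $G/H$ has a $c(d,\gamma)$-tower of height $3d+2n+1$.
\end{thm}

\begin{rem}\label{rem:apply}
Suppose that $F/k$ has transcendence degree at most two and $[F:L]$ is finite. Then the theorem applies to $E=\ka(\Gamma_0)$, the group $G$ induced on $E$ by $\cG_0$, and the stabilizer $H$ of $\bar a$. Here $G/H=\Gamma_0$ and $E^H=\ka(\bar a)$. Thus $d$ and $\gamma$ can be found from $F,L_1,\ldots,L_s$ without knowing $L$.
\end{rem}

\section{Main result: Deciding finiteness of the index}\label{sec:decide}

\subsection{Preparation for Theorem~\ref{thm:decide}}\label{sec:prep}

We will use two ways of proving that $\Gamma_0$ is infinite. The first is based on return times.

\begin{defn}[Return times]
An \emph{$r$-path of length $m\geqslant 1$} is a sequence $\bar a_0,\ldots,\bar a_m$ in $\Gamma_0$ such that $\bar a_0=\bar a$, consecutive terms are at distance at most $r$ in $\Gamma_0$, and
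\[
(\bar a_0,\ldots,\bar a_{m-1})\equiv(\bar a_1,\ldots,\bar a_m).
\]
It is \emph{open} if $\bar a_i\ne\bar a$ for all $i\geqslant1$. Let $e(r)$ be the least $m$ for which there is no open $r$-path of length $m$, and let $e(r):=\infty$ if there is no such $m$.
\end{defn}

The $r$-paths of a given length form a finite computable set, so $e(r)$ can be found by search whenever it is finite. Given $c$ and $d$, define $N_0:=1$ and
\begin{equation}\label{eq:rec}
t_i:=(d+1)^{2N_i},\qquad N_{i+1}:=N_i\cdot\max\Big(e(2N_i)^{t_i},\ (c!)^{(c!)^{t_i}}\Big).
\end{equation}

The second way is $p$-adic. Let $\bar b\equiv\bar b'$ be two tuples, each a concatenation of vertices of $\Gamma_0$. Choose a finite extension $k_1$ of $k$ over which the ideal of $(\bar b,\bar b')$ over $\ka$ is defined, and a finitely generated ring $R$ with fraction field $k_1$. By inverting finitely many elements of $R[\bar b]$ and $R[\bar b,\bar b']$, we obtain domains $\mathcal A$ and $\mathcal B$ such that
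\begin{itemize}[itemsep=0pt]
\item $\mathcal A$ is smooth over $\Z$, and
\item $\bar b\mapsto\bar b$ and $\bar b\mapsto\bar b'$ define \'etale $R$-morphisms $\pr_1,\pr_2\colon\Spec\mathcal B\to\Spec\mathcal A$.
\end{itemize}
This is possible by generic smoothness and effective by the Jacobian criterion. We fix one such choice for each pair $(\bar b,\bar b')$.

A \emph{loop} is a sequence of $\mathbb F_q$-points $\xi_1,\ldots,\xi_m$ of $\Spec\mathcal B$ with $\pr_2(\xi_i)=\pr_1(\xi_{i+1})$, the indices being taken modulo $m$. Let $p$ be the characteristic and $\Z_q$ the ring of Witt vectors of $\mathbb F_q$. Let $\widehat\cO\cong\Z_q[[\bar z]]$ be the completed local ring of $\mathcal A\otimes\Z_q$ at $\pr_1(\xi_1)$, and let $\fn=(p,\bar z)$. The two \'etale maps identify the completed local rings at $\pr_1(\xi_i)$ and $\pr_2(\xi_i)$. Composing these identifications around the loop gives a $\Z_q$-automorphism $\varphi$ of $\widehat\cO$.

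\begin{defn}[Certificates]
A \emph{certificate} consists of a pair $(\bar b,\bar b')$, a loop, and an integer $j$ such that $\varphi$ induces the identity on $\widehat\cO/\fn^3$ but not on $\widehat\cO/\fn^j$.
\end{defn}

Both quotient rings are finite, so certificates can be checked and searched for.

\subsection{Statement of main result}

\begin{thm}[Decidability]\label{thm:decide}
In Notation~\ref{not:main}, let $F/k$ have transcendence degree at most two. Then Algorithm~\ref{alg:main} stops, decides correctly whether $[F:L]$ is finite, and returns generators of $L$ if it is.
\end{thm}

\begin{cor}[More variables]\label{cor:many}
Let $F=k(x_1,\ldots,x_n)$. One can decide whether $[F:L]$ is finite, and compute $L$ if it is, in each of the following cases.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item We are given fields $k=F_0\subset F_1\subset\ldots\subset F_t=F$, each algebraically closed in $F$, such that every $F_{i+1}/F_i$ has transcendence degree at most two and every $[F_i:F_i\cap L_j]$ is finite.
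\item The $x_i$ are given weights in $\Z^{n-2}$ that span a subgroup of rank $n-2$, and every $L_j$ is generated by homogeneous rational functions.
\end{enumerate}
\end{cor}

\subsection{An algorithm for deciding finiteness}

\begin{alg}\label{alg:main}
\emph{Input:} $F,L_1,\ldots,L_s$ as in Theorem~\ref{thm:decide}. \emph{Output:} generators of $L$, or ``infinite index''.
\begin{enumerate}[label=\textbf{(Step \arabic*)},leftmargin=*,itemsep=0pt]
\item Put $d:=(d_0+1)^{2n_0}$. Compute a bound $\gamma\geqslant\gamma(\ka(\bar a))$ from a hypersurface model. Put $c:=c(d,\gamma)$ and $h:=3d+5$.
\item Run the following three processes in parallel until one of them returns.
\begin{enumerate}[label=(\Alph*),itemsep=0pt]
\item Compute the balls of $\Gamma$ around $\bar a$. If they stop growing, return the coefficients of~\eqref{eq:chow}.
\item Try to compute $N_h$ by~\eqref{eq:rec}. If this succeeds and more than $N_h$ vertices of $\Gamma_0$ are then found, return ``infinite index''.
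\item Search for a certificate. If one is found, return ``infinite index''.
\end{enumerate}
\end{enumerate}
\end{alg}

\subsection{Computational aspects}

\begin{rem}
The function $c(d,\gamma)$ involves finitely many absolute constants from the literature, whose values we have not determined. The bound~\eqref{eq:rec} is very large, and we make no claim of practical efficiency.
\end{rem}

\begin{rem}[Identifiability]
For $F=k(\bar\mu)$, the graph $\Gamma$ does not change when $k$ is extended to $\C$. Take $L_j$ to be the field of identifiable functions of the $j$-th locally identifiable design, computed as in~\cite{OPPS}. Then $[F:L]$ is finite exactly when the functions identifiable under every design determine generic parameters up to finitely many values. Corollary~\ref{cor:many}(a) covers the case in which all but two parameters are globally identifiable under every design. Part (b) covers fields that respect physical units, provided that the parameters have at most two independent dimensionless combinations.
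\end{rem}

\section{Examples}\label{sec:ex}

\subsection{Two sensors for one model}\label{sec:ode}

Let $\lambda$ be a known constant, and consider
\[
x_1'=-\mu_1x_1,\qquad x_2'=\mu_1x_1-\mu_2x_2,\qquad x_3'=-\mu_1x_3+\mu_2(\lambda\mu_1-\mu_2).
\]
The outputs $y=x_2$ and $y=x_3$ give, respectively,
\[
L_1=\C(\mu_1+\mu_2,\ \mu_1\mu_2)\quad\text{and}\quad L_2=\C\big(\mu_1,\ \mu_2(\lambda\mu_1-\mu_2)\big).
\]
The first field expresses the slow-fast ambiguity discussed in~\cite[Section~5.2]{OPPS}. Both are fixed fields of reflections, and the product of these reflections is $A=\left(\begin{smallmatrix}\lambda&-1\\1&0\end{smallmatrix}\right)$. So the index is finite exactly when $\lambda=\zeta+\zeta^{-1}$ for a root of unity $\zeta$ of order $m\geqslant3$, and it then equals $2m$. The degrees of the generators do not bound it.

For $\lambda=2$, take $\bar b=\bar\mu$, $\bar b'=A\bar\mu$, and $\mathcal A=\mathcal B=\Z[\bar\mu]$. The origin modulo $p$, repeated $p^2$ times, is a loop with $\varphi(\bar z)=\bar z+p^2(A-I)\bar z$. This gives a certificate with $j=4$.

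\subsection{A monodromy group that needs more than one layer}

Let $F=\C(z)$ and $x=z^2+2$, and let $\zeta$ be a root of unity of order $m$. The fields $L_1=\C(x+1/x)$ and $L_2=\C(x+\zeta/x)$ have index $4$, and $L=\C(x^m+x^{-m})$ has index $4m$. The Galois closure of $F/L$ is obtained from $\C(x)$ by adjoining square roots of the $2m$ functions $\zeta^ix^{\pm1}-2$, which have distinct simple zeros. So $G$ is an extension of a dihedral group of order $2m$ by $(\Z/2\Z)^{2m}$, whose factors it permutes regularly.

As $m$ grows, these groups have no abelian subgroups of bounded index, although $d$ and $\gamma$ stay fixed. They do have towers of height two. They also contain elements that fix all but two vertices, which is the situation handled by Proposition~\ref{prop:fix}.

\subsection{Walks in three dimensions}\label{sec:walks}

Let $S\in\Q[x^{\pm1},y^{\pm1},z^{\pm1}]$ be a step polynomial that involves all three variables. In~\cite{BBM}, two triples of algebraic functions are called adjacent if they differ in one coordinate and give the same value of $S$. The \emph{orbit} of the model is the connected component of $(x,y,z)$. This is our graph $\Gamma$ for
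\[
k=\Q(S),\quad F=\Q(x,y,z),\quad L_1=k(y,z),\quad L_2=k(x,z),\quad L_3=k(x,y).
\]
Since $F/k$ has transcendence degree two, Theorem~\ref{thm:decide} decides whether the orbit is finite, whatever the lengths of the steps.

\begin{thebibliography}{99}\small\setlength{\itemsep}{0pt}
\bibitem{Ame} E.~Amerik. Existence of non-preperiodic algebraic points for a rational self-map of infinite order. \emph{Math. Res. Lett.} 18 (2011).
\bibitem{BHPV} W.~Barth, K.~Hulek, C.~Peters, A.~Van de Ven. \emph{Compact Complex Surfaces}. 2nd ed., Springer, 2004.
\bibitem{BL} H.~Bass, A.~Lubotzky. Automorphisms of groups and of schemes of finite type. \emph{Israel J. Math.} 44 (1983).
\bibitem{BWZ} R.~Beals, J.~Wetherell, M.~Zieve. Polynomials with a common composite. \emph{Israel J. Math.} 174 (2009).
\bibitem{Bel} J.~Bella\"iche. On self-correspondences on curves. \emph{Algebra Number Theory} 17 (2023).
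\bibitem{Bin} A.~K. Binder. \emph{Algorithms for Fields and an Application to a Problem in Computer Vision}. PhD thesis, TU M\"unchen, 2009.
\bibitem{BBM} A.~Bostan, M.~Bousquet-M\'elou, S.~Melczer. Counting walks with large steps in an orthant. \emph{J. Eur. Math. Soc.} 23 (2021).
\bibitem{Buc1} M.~Buchacher. Separated variables on plane algebraic curves. arXiv:2411.08584.
\bibitem{Buc2} M.~Buchacher. On finite orbits of infinite correspondences. arXiv:2511.07172.
\bibitem{Coh} R.~M. Cohn. \emph{Difference Algebra}. Interscience, 1965.
\bibitem{EV} H.~Esnault, E.~Viehweg. Logarithmic de Rham complexes and vanishing theorems. \emph{Invent. Math.} 86 (1986).
\bibitem{GT} R.~Guralnick, J.~Thompson. Finite groups of genus zero. \emph{J. Algebra} 131 (1990).
\bibitem{HMX} C.~Hacon, J.~McKernan, C.~Xu. On the birational automorphisms of varieties of general type. \emph{Ann. of Math.} 177 (2013).
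\bibitem{Hru} E.~Hrushovski. The elementary theory of the Frobenius automorphisms. arXiv:math/0406514.
\bibitem{Kri} R.~Krishnamoorthy. Correspondences without a core. \emph{Algebra Number Theory} 12 (2018).
\bibitem{LaSe} V.~Landazuri, G.~Seitz. On the minimal degrees of projective representations of the finite Chevalley groups. \emph{J. Algebra} 32 (1974).
\bibitem{LT} M.~Larsen, P.~H. Tiep. Uniform character bounds for finite classical groups. \emph{Ann. of Math.} 200 (2024).
\bibitem{LPS} F.~Lehner, P.~Poto\v cnik, P.~Spiga. On fixity of arc-transitive graphs. \emph{Sci. China Math.} 64 (2021).
\bibitem{LiSh} M.~Liebeck, A.~Shalev. Fuchsian groups, finite simple groups and representation varieties. \emph{Invent. Math.} 159 (2005).
\bibitem{Oht} M.~Ohtsuki. A residue formula for Chern classes associated with logarithmic connections. \emph{Tokyo J. Math.} 5 (1982).
\bibitem{OPPS} A.~Ovchinnikov, A.~Pillay, G.~Pogudin, T.~Scanlon. Computing all identifiable functions of parameters for ODE models. \emph{Systems Control Lett.} 157 (2021). arXiv:2004.07774.
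\bibitem{Pak} F.~Pakovich. On intersections of function fields. arXiv:2603.29609.
\bibitem{PiSh} R.~Piene, B.~Shapiro. Composition loci, invariant Bezoutians, and finite-orbit correspondences. arXiv:2611.16763.
\bibitem{PoSp} P.~Poto\v cnik, P.~Spiga. On the number of fixed points of automorphisms of vertex-transitive graphs. \emph{Combinatorica} 41 (2021).
\bibitem{Sei} A.~Seidenberg. Constructions in algebra. \emph{Trans. Amer. Math. Soc.} 197 (1974).
\bibitem{Ser} J.-P. Serre. A Minkowski-style bound for the orders of the finite subgroups of the Cremona group of rank 2 over an arbitrary field. \emph{Mosc. Math. J.} 9 (2009).
\bibitem{Var} Y.~Varshavsky. Intersection of a correspondence with a graph of Frobenius. \emph{J. Algebraic Geom.} 27 (2018).
\bibitem{Wil} G.~Willis. The structure of totally disconnected, locally compact groups. \emph{Math. Ann.} 300 (1994).
\end{thebibliography}

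\appendix

\section{Proofs of the main results}\label{app:proofs}

\subsection{Structure of the monodromy}

We use three propositions. The first is proved in Appendix~\ref{app:groups} and the other two in Appendix~\ref{app:geom}.

\begin{prop}\label{prop:fix}
There is a computable function $c_1(d,\varepsilon)$, defined for integers $d\geqslant1$ and rational $\varepsilon>0$, with the following property. Let $G$ be a vertex-transitive group of automorphisms of a finite connected graph of valency at most $d$. Suppose that some $\sigma\in G\setminus\{1\}$ fixes a proportion at least $\varepsilon$ of the vertices. Then $G$ has normal subgroups $S_0\leqslant S\leqslant M$ such that $M$ is not semiregular and each of $S_0$, $S/S_0$, and $M/S$ is abelian or $c_1(d,\varepsilon)$-small.
\end{prop}

In the next two statements, $E$ is a function field over $\C$ of transcendence degree one or two, and $G\leqslant\Aut(E/\C)$ is finite.

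\begin{prop}\label{prop:gt}
There are absolute constants $\eta_0,C_0>0$ with the following property. Let $E$ be of general type and $H\leqslant G$. Suppose that every abelian subgroup of $G$ with at most two generators acts freely on $G/H$ outside a proportion at most $\eta_0$ of the points. Then $[G:H]\leqslant C_0(\gamma(E^H)+1)$.
\end{prop}

\begin{prop}\label{prop:jordan}
There is an absolute constant $J_0$ with the following property. If $E$ is not of general type, then there is a $G$-stable subfield $E_0\supset\C$ of smaller transcendence degree such that the kernel of the action of $G$ on $E_0$ has an abelian subgroup of index at most $J_0$.
\end{prop}

For a finite group $S$ and an integer $j\geqslant1$, let $S_{[j]}$ be the intersection of all subgroups of index at most $j$. It is a characteristic subgroup, and $S/S_{[j]}$ is $j$-small.

\begin{proof}[Proof of Theorem~\ref{thm:tower}]
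We may extend the ground field to $\C$. We may also assume that $\eta_0$ is rational and that $C_0$ and $J_0$ are integers. Put $\varepsilon_d:=\eta_0/(d(d+1))$ and
\[
c(d,\gamma):=\max\big(c_1(1,\varepsilon_1),\ldots,c_1(d,\varepsilon_d),\ C_0(\gamma+1),\ J_0\big).
\]
Let $\Delta$ be the graph on $G/H$. We argue by induction on $d+n$. If $d=0$ or $n=0$, then $\Delta$ is a point. Otherwise, replacing $E$ by the fixed field of the kernel of the action on $\Delta$, we may assume that this action is faithful. We will use the fact that a tower for $\Delta/M$ can be appended to a series of normal subgroups ending in $M$.

\emph{Case 1: some $\sigma\ne1$ fixes a proportion at least $\varepsilon_d$ of $\Delta$.} Take $S_0\leqslant S\leqslant M$ from Proposition~\ref{prop:fix}. Some nonidentity element of $M$ has a fixed vertex. Since $\Delta$ is connected, this element fixes some vertex $v$ and moves a neighbor of $v$. So two neighbors of $v$ lie in one $M$-orbit, and $\Delta/M$ has valency at most $d-1$. Since $E^{HM}\subset E^H$, the induction hypothesis applies to $HM\leqslant G$. We append the resulting tower to the three steps $1\leqslant S_0\leqslant S\leqslant M$.

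\emph{Case 2: there is no such $\sigma$, and $E$ is of general type.} An element of prime order greater than $d$ that fixed a vertex would fix its neighbors, and hence all of $\Delta$. Let $A\leqslant G$ be abelian with at most two generators. A vertex with nontrivial stabilizer in $A$ is therefore fixed by a subgroup of prime order $p\leqslant d$. For each $p$, there are at most $p+1$ such subgroups in $A$. So these vertices form a proportion at most $d(d+1)\varepsilon_d=\eta_0$. By Proposition~\ref{prop:gt}, $|\Delta|\leqslant C_0(\gamma+1)$, and $1\leqslant G$ is a tower.

\emph{Case 3: $E$ is not of general type.} Take $E_0$ from Proposition~\ref{prop:jordan}, and let $M$ be the kernel of the action on $E_0$. Then $M_{[J_0]}$ is abelian and normal in $G$, and $M/M_{[J_0]}$ is $J_0$-small. The induction hypothesis applies to $G/M\leqslant\Aut(E_0/\C)$, its subgroup $HM/M$, and the graph $\Delta/M$, because $E_0^H\subset E^H$. We append the resulting tower to the two steps $1\leqslant M_{[J_0]}\leqslant M$.
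\end{proof}

\subsection{Decidability}

\begin{lem}\label{lem:bound}
In Algorithm~\ref{alg:main}, if $\Gamma_0$ and $N_h$ are finite, then $|\Gamma_0|\leqslant N_h$.
\end{lem}

\begin{proof}
By Remark~\ref{rem:apply}, the action on $\Gamma_0$ has a $c$-tower $M_0\leqslant\ldots\leqslant M_h$. We show by induction that $|\Gamma_0/M_{h-i}|\leqslant N_i$. This is clear for $i=0$.

Assume it for some $i<h$, and put $M:=M_{h-i}$ and $M':=M_{h-i-1}$. For each vertex of $M\bar a$ within distance $2N_i$ of $\bar a$, choose an element of $M$ that takes $\bar a$ to it. We have chosen at most $t_i$ elements. By Lemma~\ref{lem:orbits}, they generate a subgroup $\Lambda$ that is transitive on $M\bar a$.

For each chosen $g$, the sequences $\bar a,g\bar a,\ldots,g^m\bar a$ are $2N_i$-paths. So $g^m\bar a=\bar a$ for some $m$ with $1\leqslant m\leqslant e(2N_i)$. If $M$ induces an abelian group on $\Gamma_0/M'$, it follows that the $\Lambda$-orbit of the point $M'\bar a$ has at most $e(2N_i)^{t_i}$ elements. If $M$ induces a $c$-small group, this orbit has at most $(c!)^{(c!)^{t_i}}$ elements. All $M$-orbits on $\Gamma_0/M'$ have the same size, so $|\Gamma_0/M'|\leqslant N_{i+1}$.
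\end{proof}

We next interpret the automorphism $\varphi$ of a loop of length $m$. Let $\bar\beta_0$ be the image of $\bar b$ in $\widehat\cO$. Since $\pr_1$ is \'etale, the periodically repeated loop lifts uniquely to a sequence of $\widehat\cO$-points $(\bar\beta_i,\bar\beta_{i+1})$, $i\geqslant0$, of $\Spec\mathcal B$ over $R$. By uniqueness,
\begin{equation}\label{eq:phi}
\bar\beta_{mj}=\varphi^j(\bar\beta_0)\quad\text{for all }j\geqslant0.
\end{equation}
Each of the corresponding maps $\mathcal B\to\widehat\cO$ is flat, and hence injective, because $\mathcal B$ is a domain. Embed $\ka$ over $k_1$ into an algebraic closure of the fraction field of $\widehat\cO$. By the choice of $k_1$,
\begin{equation}\label{eq:generic}
(\bar\beta_i,\bar\beta_{i+1})\equiv(\bar b,\bar b')\quad\text{for all }i\geqslant0.
\end{equation}

\begin{lem}\label{lem:sound}
If $\Gamma_0$ is finite, then there is no certificate.
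\end{lem}

\begin{proof}
Consider a loop. Identify the algebraic closure of $\ka(\bar\beta_0)$ with $\Omega$ over $\ka$ so that $\bar\beta_0=\bar b$. By~\eqref{eq:generic}, some $\ka$-automorphism of $\Omega$ takes $(\bar b,\bar b')$ to $(\bar\beta_i,\bar\beta_{i+1})$. Lemma~\ref{lem:graph}(a) and induction show that every $\bar\beta_i$ is a concatenation of vertices of $\Gamma_0$. So there are finitely many distinct $\bar\beta_i$. By~\eqref{eq:phi}, a positive power of $\varphi$ fixes $\bar\beta_0$. It also fixes $R$ and $\Z_q$, so it is the identity.

Suppose that the loop belongs to a certificate. Replacing $\varphi$ by a power, we may assume that it has prime order $\ell$ and is the identity modulo $\fn^3$. In the coordinates $\bar u=\bar z/p$, it takes the form
\[
\bar u\mapsto\bar u+p^i\bar f(\bar u),
\]
where $i\geqslant2$ and $\bar f$ is a tuple of restricted power series over $\Z_q$ that is nonzero modulo $p$. The $\ell$-th iterate is congruent to $\bar u+\ell p^i\bar f(\bar u)$ modulo $p^{2i}$. Since $2i\geqslant i+2$ and $p^2\nmid\ell$, this iterate is not the identity, a contradiction.
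\end{proof}

\begin{lem}\label{lem:complete}
If $e(r)=\infty$ for some $r$, then there is a certificate.
\end{lem}

\begin{proof}
By K\H onig's lemma, there is an infinite sequence $\bar a_0,\bar a_1,\ldots$ whose initial segments are open $r$-paths. The degrees
\[
\delta_m:=[\ka(\bar a_0,\ldots,\bar a_m):\ka(\bar a_0,\ldots,\bar a_{m-1})]
\]
are finite. They do not increase, as one sees by omitting $\bar a_0$ and shifting the indices. Choose $\rho$ such that $\delta_m$ is constant for $m>\rho$, and put $\bar b_i:=(\bar a_i,\ldots,\bar a_{i+\rho})$.

The tuple $\bar b_m$ has the same degree over $\ka(\bar b_{m-1})$ as over $\ka(\bar b_0,\ldots,\bar b_{m-1})$. Hence its ideal over the smaller field generates its ideal over the larger one. By induction on $m$, every sequence with $(\bar\beta_i,\bar\beta_{i+1})\equiv(\bar b_0,\bar b_1)$ for all $i$ satisfies
\[
(\bar\beta_0,\ldots,\bar\beta_m)\equiv(\bar b_0,\ldots,\bar b_m).
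\]
In particular, $\bar\beta_m\ne\bar\beta_0$ for $m\geqslant1$. Take $(\bar b,\bar b'):=(\bar b_0,\bar b_1)$. By~\eqref{eq:phi} and~\eqref{eq:generic}, the automorphism $\varphi$ of any loop for this pair has infinite order.

To find a loop, we use the following theorem (\cite{Hru}, \cite[Theorem~0.1]{Var}). If $\pr_1,\pr_2\colon C\to W$ are dominant morphisms of geometrically irreducible varieties over a finite field, then, for every sufficiently high power $\Phi$ of the Frobenius of that field, some geometric point $\xi$ of $C$ satisfies $\pr_2(\xi)=\Phi(\pr_1(\xi))$.

The generic fibers of $\Spec\mathcal A$ and $\Spec\mathcal B$ over $R$ are geometrically irreducible. So are their fibers over some closed point of $\Spec R$. The maps between these fibers are \'etale, and hence dominant. The theorem gives a point $\xi$, and its finite orbit $\xi,\Phi(\xi),\Phi^2(\xi),\ldots$ is a loop.

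A positive power of its automorphism $\varphi$ is the identity on the finite ring $\widehat\cO/\fn^3$. This power is the automorphism of the repeated loop. It is not the identity on $\widehat\cO$, so it is not the identity modulo some $\fn^j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decide}]
If $[F:L]$ is finite, then process (A) returns generators of $L$ by Lemma~\ref{lem:graph}. Processes (B) and (C) never return, by Lemmas~\ref{lem:bound} and~\ref{lem:sound}.

If $[F:L]$ is infinite, then so are $\Gamma$ and $\Gamma_0$, and process (A) never returns. If every $e(r)$ is finite, then process (B) returns. Otherwise, process (C) returns by Lemma~\ref{lem:complete}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:many}]
(a) The fields $F_i\cap L_j$ are computable by~\cite[Appendix~B]{OPPS}. Suppose that we have computed $F_i\cap L$ and found that it has finite index in $F_i$, as is the case for $i=0$. Apply Theorem~\ref{thm:decide} over the ground field $F_i\cap L$ to the subfields $F_{i+1}\cap L_j$ of $F_{i+1}$. If the index is finite, we obtain $F_{i+1}\cap L$ and continue.

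If it is infinite, then so is $[F:L]$. Indeed, every $\Aut(\Omega/L_j)$ preserves the algebraic closure of $F_{i+1}$ in $\Omega$. If $[F:L]$ were finite, each element of $F_{i+1}$ would have a finite $\cG$-orbit in this closure. The elementary symmetric functions of the orbit would lie in $L$ and be algebraic over $F_{i+1}$, so they would lie in $F_{i+1}\cap L$. Thus $F_{i+1}$ would be algebraic, and hence finite, over $F_{i+1}\cap L$.

(b) Let $\partial_1,\ldots,\partial_{n-2}$ be the Euler derivations of the grading. For $1\leqslant i\leqslant n-1$, let $F_i$ be the common kernel of $\partial_i,\ldots,\partial_{n-2}$, so that $F_{n-1}=F$. This field is generated by monomials, is algebraically closed in $F$, and has transcendence degree $i+1$. Each $L_j$ is stable under the derivations. So the minimal polynomial over $L_j$ of an element of $F_i$ has its coefficients in $F_i$, and (a) applies.
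\end{proof}

\section{Automorphisms with many fixed vertices}\label{app:groups}

Call a finite group \emph{$d$-smooth} if every prime dividing its order is at most $d$.

\begin{lem}\label{lem:simple}
Let $T$ be a nonabelian finite simple group, $J<T$ a proper $d$-smooth subgroup, and $\Sigma\ne\{1\}$ a conjugacy class with $|\Sigma\cap J|\geqslant\eta|\Sigma|$, where $\eta>0$ is rational. Then $|T|$ is bounded by a computable function of $d$ and $\eta$.
\end{lem}

\begin{proof}
Fix $\sigma\in\Sigma$. By the classification, we may assume that $T$ is alternating or of Lie type.

\emph{Alternating groups.} Let $T=\Alt(m)$, and let $\ell$ be the least prime greater than $\max(d,1/\eta,3)$. Assume that $m\geqslant3\ell+2$. By averaging, for every subset $\Sigma_0\subset\Sigma$, some conjugate of $J$ contains at least $\eta|\Sigma_0|$ elements of $\Sigma_0$.

Suppose that $\sigma$ moves at least $3\ell$ points. Then some set of $\ell$ points is disjoint from its image under $\sigma$. Let $x$ be an $\ell$-cycle on this set. For $i\not\equiv j\pmod\ell$, the element
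\[
\sigma^{x^i}(\sigma^{x^j})^{-1}=x^{j-i}(\sigma x\sigma^{-1})^{i-j}
\]
has order $\ell$. So the $\ell$ elements $\sigma^{x^i}$ are distinct, and no conjugate of $J$ contains two of them. This contradicts $\eta\ell>1$.

Thus $\sigma$ moves fewer than $3\ell$ points. Let $a$ be one of them. For each fixed point $b$, put $\sigma_b:=(a\,b)\sigma(a\,b)$. These elements lie in $\Sigma$, because $\sigma$ commutes with a transposition. For $b\ne b'$, the element $\sigma_b\sigma_{b'}^{-1}$ is a $3$-cycle on $\{\sigma(a),b,b'\}$. So any $\ell$ of the $\sigma_b$ generate a group that contains $\Alt(\ell+1)$ and is not $d$-smooth. Hence $\eta(m-3\ell)<\ell$, which bounds $m$.

\emph{Groups of Lie type.} Let $r$ be the rank of the ambient algebraic group. We use the following facts, in which $\chi$ ranges over the irreducible characters of $T$, and $\alpha_1,\alpha_2,C_1>0$ are absolute constants:
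\begin{itemize}[itemsep=0pt]
\item $|\chi(\sigma)|\leqslant\chi(1)^{1-\alpha_1\log|\Sigma|/\log|T|}$ \cite[Theorem~A]{LT};
\item every nontrivial $\chi$ has degree at least $|T|^{\alpha_2/r}$ \cite{LaSe}, and therefore $|\Sigma|\geqslant|T|^{\alpha_2/r}$;
\item $\sum_\chi\chi(1)^{-2}\leqslant C_1$ \cite[Theorem~1.1]{LiSh}.
\end{itemize}
Let $N:=[T:J]$, and let $\theta=\sum m_\chi\chi$ be the permutation character on $T/J$. Then $\theta(\sigma)\geqslant\eta N$, $m_\chi\leqslant\chi(1)$, and $\sum m_\chi\chi(1)=N$. The characters with $\chi(1)\leqslant N^{1/5}$ contribute at most $\sum\chi(1)^2\leqslant C_1N^{4/5}$ to $\theta(\sigma)$. Applying the first two facts to the other characters, we obtain
\[
\eta\leqslant C_1N^{-1/5}+N^{-\alpha_1\alpha_2/(5r)}.
\]
Hence $N\leqslant C(\eta)^r$ for a computable $C(\eta)$.

If $r>8$, then $T$ is a classical group with some field parameter $q$. For each integer $i$ with $\max(4,d)\leqslant i\leqslant r/2$, Zsigmondy's theorem gives a prime modulo which $q$ has order $2i$. These primes are distinct, exceed $2i$, and divide $|T|$ by the order formulas. They do not divide $|J|$, so
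\[
\lfloor r/2\rfloor!\,/\,(d+4)!\leqslant N\leqslant C(\eta)^r.
\]
This bounds $r$ computably, and hence also $N$ and $|T|\leqslant N!$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fix}]
Let $Q$ be the normal closure of $\sigma$ in $G$. It is not semiregular. Let $M\leqslant Q$ be minimal among the normal subgroups of $G$ that are not semiregular. Let $S$ be maximal among the normal subgroups of $G$ properly contained in $M$. Then $S$ is semiregular, and $M/S$ is a minimal normal subgroup of $G/S$.

The element $\sigma$ fixes a proportion at least $\varepsilon$ of some $S$-orbit. If $v$ is a fixed vertex in this orbit, the set of all fixed vertices in it is $C_S(\sigma)v$. So $[S:C_S(\sigma)]\leqslant j:=\lfloor1/\varepsilon\rfloor$. Put $S_0:=S_{[j]}$. Then $S/S_0$ is $j$-small. The group $S_0$ is normal in $G$ and centralized by $\sigma$, so it is centralized by $Q$. Since $S_0\leqslant Q$, it is abelian.

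If $M/S$ is abelian, we are done. Otherwise, it is a product of isomorphic nonabelian simple groups, and it suffices to bound their order. Fixing the neighborhoods of the vertices one at a time shows that $G_v$ has a subnormal series whose factors embed in $\Sym(d)$. So $G_v$ is $d$-smooth, and its simple sections have order at most $d!$.

We now work in $G/S$. The element $\sigma$ does not centralize $M/S$, since its normal closure does not. Let $T$ be a simple factor of $M/S$ that $\sigma$ does not centralize. We have $\sigma^x\in G_vS/S$ for a proportion at least $\varepsilon$ of all $x\in G/S$. Averaging over the cosets $Ty$, we find a conjugate $Y$ of $G_vS/S$ that contains $\sigma^t$ for a proportion at least $\varepsilon$ of all $t\in T$. Let $J$ be the projection of $Y\cap(M/S)$ to $T$. If $J=T$, then $|T|\leqslant d!$. So we may assume that $J$ is a proper $d$-smooth subgroup.

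Choose $t,u\in T$ uniformly and independently, and let $w$ be the projection to $T$ of
\[
\sigma^t(\sigma^u)^{-1}=t^{-1}\,(\sigma tu^{-1}\sigma^{-1})\,u\in M/S.
\]
Then $w\in J$ with probability at least $\varepsilon^2$. Replacing $(t,u)$ by $(tz,uz)$ conjugates $w$ by $z\in T$, so the distribution of $w$ is invariant under conjugation.

If $\sigma$ does not normalize $T$, then $w=t^{-1}u$, and $w=1$ with probability $1/|T|$. If it does, then $w=1$ with probability $1/[T:C_T(\sigma)]$. In both cases, this probability is at most $\varepsilon^2/2$ once $|T|>\lceil2/\varepsilon^2\rceil!$. Then $J$ contains a proportion at least $\varepsilon^2/2$ of some nontrivial conjugacy class of $T$, and Lemma~\ref{lem:simple} bounds $|T|$.
\end{proof}

\section{Quotients of curves and surfaces}\label{app:geom}

We work over $\C$ and refer to~\cite{BHPV} for standard facts on surfaces. We write $f\lesssim g$ if $f\leqslant Cg$ for an absolute constant $C$. For a reduced curve $D=\sum D_i$ with irreducible components $D_i$ on a smooth projective surface $Z$, put
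\[
\size(Z,D):=\sum_i|K_Z\cdot D_i|+\sum_{i,j}|D_i\cdot D_j|.
\]
The important feature of the next lemma is that its bound is linear in $\nu$.

\begin{lem}\label{lem:model}
Let $V$ be a minimal surface of general type, $G\leqslant\Aut(V)$, and $\nu:=K_V^2/|G|$. Then $1\lesssim\nu$. Moreover, $V/G$ has a smooth projective model $Z$ with a simple normal crossing divisor $D$ such that the normalization of $Z$ in $\C(V)$ is \'etale over $Z\setminus D$ and $\size(Z,D)\lesssim\nu$.
\end{lem}

\begin{proof}
\emph{Step 1: a first model.} By~\cite[Theorem~1.4]{HMX}, there is an absolute integer $m$ such that the $G$-invariant sections of $mK_V$ map $V/G$ birationally onto its image. Let $Z_0$ be the minimal resolution of the normalized image. Let $\Theta$ denote the pullback of the hyperplane class to $Z_0$ or to any higher model.

Let $B_0$ be the sum of the irreducible curves $C\subset Z_0$ with $\Theta\cdot C>0$ along which $\C(V)$ is ramified. Blow up singular points of the successive strict transforms of $B_0$ until the strict transform $B\subset Z_1$ is smooth. Let $m_1,\ldots,m_t\geqslant2$ be the multiplicities at the centers, and let $\Xi_1,\ldots,\Xi_t$ be the total transforms of the exceptional curves. Write $K:=K_{Z_1}$.

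A general net in $|\Theta|$ defines a generically finite morphism $Z_1\to\mathbb P^2$. Its ramification divisor $R\sim K+3\Theta$ is effective and contains every curve $C$ with $\Theta\cdot C=0$. In the same way, $K_{Z_0}+3\Theta$ is linearly equivalent to an effective divisor. It is nef, because a curve meeting it negatively would be a $(-1)$-curve with $\Theta\cdot C=0$, contrary to minimality. Let $A$ be its pullback to $Z_1$, so that $R\sim A+\sum\Xi_i$.

\emph{Step 2: the divisor $P:=K+B+4\Theta\sim\Theta+R+B$ is nef.} Suppose that $P\cdot C<0$ for an irreducible curve $C$. Then $C^2<0$. If $C$ were a component of $B$, we would have $(K+B)\cdot C\geqslant-2$ and $\Theta\cdot C\geqslant1$, which is impossible. So $B\cdot C\geqslant0$, and $C$ is a $(-1)$-curve with $B\cdot C=\Theta\cdot C=0$. A $(-1)$-curve that is exceptional over $Z_0$ has $B\cdot C=m_i\geqslant2$ for some $i$. Any curve with $\Theta\cdot C=0$ that is not exceptional over $Z_0$ has $K\cdot C\geqslant A\cdot C\geqslant0$. Both cases are contradictory.

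Put $u:=P^2$. Since $P\cdot\Xi_i=m_i-1$, we have
\begin{equation}\label{eq:u}
u=P\cdot\Theta+P\cdot A+\sum_i(m_i-1)+P\cdot B.
\end{equation}
All terms are nonnegative. In particular, $u\geqslant P\cdot\Theta\geqslant\Theta^2\geqslant1$ and $t\leqslant u$.

\emph{Step 3: $u\lesssim\nu$.} Let $V'$ be a smooth projective model of $V$ on which the map $\psi\colon V'\to Z_1$ is a morphism. We claim that
\begin{equation}\label{eq:ram}
\psi^*B\leqslant2(K_{V'}-\psi^*K),
\end{equation}
where the divisor in parentheses is the Jacobian divisor of $\psi$. Consider a prime divisor on $V'$ with valuation $w$. If it dominates a component of $B$, its ramification index $e$ is at least $2$, since the extension is Galois. Then the claim reads $e\leqslant2(e-1)$. If it maps to a point of $B$, choose local coordinates $x,y$ there with $B=\{x=0\}$. The Jacobian then has order at least $w(x)+w(y)-1\geqslant w(x)$. This proves~\eqref{eq:ram}.

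Now $P\sim(2K+B)-R+7\Theta$, and $mK_{V'}-\psi^*\Theta$ is linearly equivalent to an effective divisor. By~\eqref{eq:ram}, so is $(2+7m)K_{V'}-\psi^*P$. Comparing volumes gives $|G|u\leqslant(2+7m)^2K_V^2$. Thus $1\leqslant u\lesssim\nu$.

\emph{Step 4: the invariants of $Z_1$.} By~\eqref{eq:u}, $A\cdot\Theta\leqslant A\cdot P\leqslant u$. So
\[
K^2=(A-3\Theta)^2-t\geqslant-7u.
\]
The system $|P|$ maps $Z_1$ to a surface, whose degree is at most $u$ and at least $h^0(P)-2$. Hence $p_g(Z_1)\leqslant h^0(P)\leqslant u+2$. Noether's formula gives
\[
h^{1,1}(Z_1)=10-8q(Z_1)+10p_g(Z_1)-K^2\lesssim u.
\]
Since $K\cdot P\leqslant u$ and $-K\cdot\Theta\leqslant3\Theta^2\leqslant3u$, we also have $K\cdot B=K\cdot P-K^2-4K\cdot\Theta\leqslant20u$.

\emph{Step 5: the branch curve on $Z_1$.} Let $D'=\sum_{i=1}^rD'_i$ be the sum of $B$ and all irreducible curves $C$ with $\Theta\cdot C=0$. By purity of the branch locus, the cover is \'etale outside $D'$. The curves with $\Theta\cdot C=0$ are numerically independent, so $r\leqslant h^{1,1}(Z_1)+\Theta\cdot B\lesssim u$.

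Since $D'\leqslant B+R$, we have $P\cdot D'\leqslant u$. The Hodge index theorem gives $C^2\leqslant(P\cdot C)^2/u$ for every divisor $C$. Hence
\[
D'^2\leqslant u\quad\text{and}\quad\sum_i\max(D_i'^2,0)\leqslant u.
\]
A curve with $\Theta\cdot C=0$ satisfies $K\cdot C\leqslant P\cdot C$, so $K\cdot D'\leqslant21u$. By adjunction, $K\cdot D_i'+D_i'^2\geqslant-2$. Therefore the negative numbers among the $K\cdot D_i'$ sum to at least $-2r-u$. It follows that $\sum|K\cdot D_i'|\lesssim u$ and then, by adjunction again, that $\sum|D_i'^2|\lesssim u$.

Let $\delta$ be the sum of the delta invariants of the singular points of $D'$. The genus formula gives
\[
\sum_{i<j}D_i'\cdot D_j'\leqslant\delta\leqslant\tfrac12(K\cdot D'+D'^2)+r\lesssim u.
\]
Thus $\size(Z_1,D')\lesssim u$.

\emph{Step 6: normal crossings.} Blowing up a point of multiplicity $\kappa\geqslant2$ of a reduced curve, and passing to the reduced total transform, increases the size by at most $\kappa^2+3\kappa+2\leqslant3\kappa^2$.

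First blow up singular points of the strict transform of $D'$ until it is smooth. Their multiplicities $\kappa_j\geqslant2$ satisfy $\sum\kappa_j(\kappa_j-1)=2\delta$. The reduced total transform has multiplicity at most $\kappa_j+2$ at the $j$-th center. So the increase in size is $\lesssim\delta$.

The smooth strict transform now meets the reduced exceptional divisor, which has simple normal crossings, with total multiplicity at most $\sum\kappa_j\leqslant2\delta$. A point of intersection multiplicity $i\geqslant2$ is resolved by at most $i$ further blowups, at points where the reduced total transform has multiplicity at most $3$. The resulting pair $(Z,D)$ has simple normal crossings and size $\lesssim u\lesssim\nu$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gt}]
Put $N:=[G:H]$ and $\gamma:=\gamma(E^H)$.

\emph{Curves.} Let $g$ and $g_0$ be the genera of $E$ and $E^G$, and let $e_i$ be the ramification indices of $E/E^G$. Put $b:=\sum(1-1/e_i)$. Then $\nu:=(2g-2)/|G|=2g_0-2+b$ is at least $1/42$ by Hurwitz's bound, so $b\leqslant\nu+2\leqslant85\nu$. In the Riemann--Hurwitz formula for $E^H/E^G$, we count only the free orbits of the inertia groups. For $\eta_0\leqslant1/170$, this gives
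\[
2\gamma-2\geqslant N\big(2g_0-2+(1-\eta_0)b\big)\geqslant N\nu(1-85\eta_0)\geqslant N/84.
\]

\emph{Surfaces.} The group $G$ acts on the minimal model $V$ of $E$. Take $\nu$ and $(Z,D)$ from Lemma~\ref{lem:model}, and let $\pi\colon X\to Z$ be the normalization of $Z$ in $E^H$. The singularities of $X$ are quotient singularities, and hence rational. So $\chi(\cO_X)\leqslant1+\gamma$.

Near a crossing point $z$ of $D$, with local equation $xy=0$, the local monodromy group $A\leqslant G$ is generated by two commuting elements. The bundle $\pi_*\cO_X$ has a local basis of sections of the form $x^\alpha y^\beta\epsilon$. Here $\epsilon$ runs through a basis of $\C^{G/H}$ consisting of joint eigenvectors of these two elements, and $\alpha,\beta\in[0,1)$ are determined by the eigenvalues. At a smooth point of $D$, the same holds with one exponent.

Thus $\pi_*\cO_X$ carries a logarithmic connection whose residue along $D_i$ has these exponents $\alpha_i$ as its eigenvalues. Write $\langle\cdot\rangle$ for the average over the $N$ eigenvectors. The residue formula for Chern classes (\cite{Oht}, \cite[Appendix~B]{EV}) gives
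\[
\frac{c_1(\pi_*\cO_X)}{N}=-\sum_i\langle\alpha_i\rangle D_i,\qquad
\frac{\operatorname{ch}_2(\pi_*\cO_X)}{N}=\frac12\sum_i\langle\alpha_i^2\rangle D_i^2+\sum_{i<j}\ \sum_{z\in D_i\cap D_j}\langle\alpha_i\alpha_j\rangle_z.
\]
By the Riemann--Roch theorem,
\begin{equation}\label{eq:chi}
\frac{\chi(\cO_X)}{N}=\chi(\cO_Z)+\frac12\sum_i\big(\langle\alpha_i\rangle K_Z\cdot D_i+\langle\alpha_i^2\rangle D_i^2\big)+\sum_{i<j}\ \sum_{z\in D_i\cap D_j}\langle\alpha_i\alpha_j\rangle_z.
\end{equation}
For $H=1$, this formula computes $\chi(\cO_V)/|G|$, and the averages are those of the regular representations of the local groups.

Each free $A$-orbit in $G/H$ contributes a regular representation of $A$, and all the averaged quantities lie in $[0,1)$. So each average in~\eqref{eq:chi} differs by at most $\eta_0$ from its value for $H=1$. Using the Bogomolov--Miyaoka--Yau inequality $K_V^2\leqslant9\chi(\cO_V)$, we obtain
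\[
\frac{1+\gamma}{N}\geqslant\frac{\chi(\cO_V)}{|G|}-\eta_0\size(Z,D)\geqslant\frac{\nu}{9}-\eta_0\size(Z,D).
\]
By Lemma~\ref{lem:model}, the right-hand side is at least $\nu/18$ if $\eta_0$ is a sufficiently small absolute constant. Since $1\lesssim\nu$, we conclude that $N\lesssim1+\gamma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:jordan}]
Over an algebraically closed field of characteristic zero, a finite group of automorphisms of a curve of genus at most one has an abelian subgroup of index at most $12$. This settles the case of curves, with $E_0=\C$. For surfaces, we go through the classification.
\begin{itemize}[itemsep=0pt]
\item Irrational ruled surfaces, bielliptic surfaces, and surfaces of Kodaira dimension one have a canonical fibration over a curve, given by the Albanese map or the Iitaka fibration. Let $E_0$ be the function field of the base. The kernel acts faithfully on the geometric generic fiber, which has genus at most one.
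\item For rational surfaces, take $E_0=\C$. Finite subgroups of the plane Cremona group have abelian subgroups of bounded index~\cite[Theorem~5.3]{Ser}.
\item For abelian, K3, and Enriques surfaces, take $E_0=\C$ and let $G$ act on the minimal model. We use Minkowski's bound on finite subgroups of $\mathrm{GL}_r(\Z)$. On an abelian surface, the kernel of the action on $H^1\cong\Z^4$ consists of translations. On a K3 surface, the action on $H^2\cong\Z^{22}$ is faithful. On an Enriques surface, $G$ lifts to a group of order $2|G|$ acting on the K3 cover.\qedhere
\end{itemize}
\end{proof}

\section{Mathematical discussion for Theorems~\ref{thm:tower} and~\ref{thm:decide}}\label{app:disc}

\begin{rem}[Infinite index]
Assume that $k$ is algebraically closed in $F$. In transcendence degree one, the answer ``infinite index'' means that $L=k$. In transcendence degree two, it means that $L$ is either $k$ or a function field in one variable. We do not give a way to tell these two possibilities apart.
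\end{rem}

\begin{rem}[Higher dimension]
Proposition~\ref{prop:fix}, Lemmas~\ref{lem:sound} and~\ref{lem:complete}, and the counting in Lemma~\ref{lem:bound} do not depend on the transcendence degree. The restriction to curves and surfaces comes from Propositions~\ref{prop:gt} and~\ref{prop:jordan}. The proof of the former uses the lower bound for $\chi(\cO_V)$ in terms of the volume, which fails for threefolds. The proof of the latter uses the classification of surfaces. Beyond the cases in Corollary~\ref{cor:many}, we leave~\ref{q2} open in three or more variables.
\end{rem}

\end{document}
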